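\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\B{\mathbb B}
\def\O{\Omega}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\square}
\def\Vis{\mathrm{Vis}}
\def\dimH{\dim_{\mathrm H}}
\def\hgt{\mathrm{h}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf VISIBLE PARTS OF SELF-AFFINE AND AHLFORS REGULAR TARGETS AND APPLICATIONS TO SCALARIZATION FUNCTIONS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} The scalarization function of a compact target in $\R^n$ is determined by the part of the target that is visible in the given direction. Lipschitz continuity forces this part to have dimension at most $n-1$. The visibility conjecture, recently disproved for general compact sets, predicted the same bound in almost every direction. We show that it fails, in a stable way, for self-affine sets. For every $v<3/2$ there is a nonempty open set of strongly separated affine iterated function systems in the plane whose attractors have visible parts of Hausdorff dimension greater than $v$ in every direction. The number $3/2$ is optimal. For all $n\ge2$, $n-1<s\le n$ and $v<(s+n-1)/2$, the construction also gives Ahlfors $s$-regular sets in $\R^n$ whose visible parts have dimension greater than $v$ in almost every direction. This threshold is optimal for every $s$.\\[1ex]
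{\bf Key words.} Scalarization function, minimal time function, Lipschitz property, visible part, self-affine set, Ahlfors regular set\\[1ex]
{\bf AMS subject classifications.} 28A80, 28A78, 49J52}

\section{Introduction and Preliminaries}

The time needed to reach a target along a fixed direction is a basic function of nonsmooth analysis and vector optimization. Given a nonempty compact set $\O\subseteq\R^n$ and a unit vector $d$, the \emph{scalarization function} is
\begin{equation*}
\ph_d(x;\O):=\inf\{t\in\R\;|\;x+td\in\O\}.
\end{equation*}
Restricting the infimum to $t\ge0$ gives the \emph{minimal time function} with dynamic $\{d\}$. Nam and Lafferriere \cite[Section 3]{NL} studied the Lipschitz continuity of $\ph_d$ without the free-disposal condition on $\O$. Their criterion involves the normal cone to $\O$ at the first point of contact $x+\ph_d(x;\O)d$. These points form the \emph{visible part}
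\begin{equation*}
\Vis_d\,\O:=\{z\in\O\;|\;z-td\notin\O\mbox{ for all }t>0\},
\end{equation*}
which is an isometric copy of the graph of $\ph_d$ over $d^\perp\cap\mbox{\rm dom}\,\ph_d$.

It is natural to ask how much Lipschitz behavior remains when no condition is imposed on the normal cones but the direction is generic. A Lipschitz graph over a subset of $d^\perp$ has Hausdorff dimension at most $n-1$. The \emph{visibility conjecture} of geometric measure theory stated that
\begin{equation}\label{vc}
\dimH\Vis_d\,\O\le n-1\ \mbox{ for almost every }d;
\end{equation}
see \cite{JJMO} and \cite[Problem 11]{M04}. After the upper bounds of \cite{O23,D}, the problem for arbitrary compact sets was settled in 2026.

\begin{Theorem}\label{OR}{\rm (Orponen \cite{O26}; Orponen and Rutar, see \cite{HJL})} Every compact set $\O\subseteq\R^2$ satisfies $\dimH\Vis_d\,\O\le3/2$ for almost every $d$. There is a compact set for which equality holds for every $d$.
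\end{Theorem}

The corresponding bound in $\R^n$ is $n-1/2$; see \cite{HJL}. There remains the question of whether (\ref{vc}) holds for targets with uniform geometry. We consider two such classes.

An \emph{affine system} is a finite family $(\psi_\iota)$ of invertible affine contractions of $\R^2$. Its \emph{attractor} is the unique nonempty compact set with $\O=\bigcup_\iota\psi_\iota(\O)$, and such sets are called \emph{self-affine}. The system is \emph{strongly separated} if this union is disjoint. Systems of $N$ maps form an open subset of $\R^{6N}$. The estimate (\ref{vc}) is known for several families of self-similar and self-affine sets; see, e.g., \cite{FF,Ro}. In particular, for dominated systems satisfying a projection condition, Rossi \cite{Ro} proved the bound $1$ in every direction that is not a limit direction of the cylinders.

A nonempty compact set $\O$ is \emph{Ahlfors $s$-regular} if it carries a measure $\mu$ such that
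\begin{equation*}
C^{-1}r^s\le\mu(\B(z;r))\le Cr^s\ \mbox{ for all }z\in\O,\ 0<r\le1.
\end{equation*}
This property is preserved by finite unions and by invertible affine maps.

\begin{Theorem}\label{Dab}{\rm (D\k{a}browski \cite[Theorem 1.1]{D})} Let $\O\subseteq\R^n$ be Ahlfors $s$-regular, $n-1<s\le n$. Then, with $\alpha=1-\sqrt6/3$,
$$\dimH\Vis_d\,\O\le s-\alpha(s-n+1)\ \mbox{ for almost every }d.$$
\end{Theorem}

Li and Taylor \cite{LT} improved this estimate in the plane. They also record the question of whether (\ref{vc}), which corresponds to $\alpha=1$, holds for Ahlfors regular sets.

Our main goal is to show that (\ref{vc}) fails for self-affine sets by as much as Theorem \ref{OR} allows, up to an arbitrarily small loss. For $1<s\le2$ and $v<(s+1)/2$, Theorem \ref{main} provides a nonempty \emph{open} set of strongly separated planar systems whose attractors satisfy
\begin{equation*}
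\overline{\dim}_{\rm B}\,\O\le s\quad\mbox{and}\quad\dimH\Vis_d\,\O>v\ \mbox{ for \emph{every} }d.
\end{equation*}
Thus no genericity assumption on the matrices or the translations can restore the conjecture. The same construction gives Ahlfors regular examples of every dimension $s\in(n-1,n]$. Together with a short upper estimate, they show that the optimal constant in Theorem \ref{Dab} is $\alpha=1/2$ for every such $s$ (Theorem \ref{reg}). We do not know whether the endpoint values are attained within these two classes.

The main step is carried out in Section 2. We use the space of pointed lines and its rescalings from the work of Cohen, Pohoata and Zakharov \cite{CPZ}. Logunov and Zakharov \cite{LZ} iterated these rescalings to build self-affine point-line configurations. Building on \cite{HPVZ}, Pohoata \cite{P} found $r^{-3+\ve}$ pointed lines in which every point is at distance $r^2$ from the other lines. The use of algebraic integers of high degree, with a linear functional that turns a product into a sum of squares, comes from his work. That separation only guarantees stability under displacements of order $r^2$. We need equally many pointed lines that remain non-incident when they are slid and rotated by amounts of order $r$. This is achieved by a new system of digits, in which the slope contains the digits of the abscissa in reverse order.

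Section 3 treats self-affine targets. Section 4 treats regular targets and returns to the scalarization function.

Throughout the paper, $\B(z;r)$ is the closed Euclidean ball and $\overline{\dim}_{\rm B}$ is the upper box dimension. For a word $w=(\iota_0,\dots,\iota_{\ell-1})$ we write $\psi_w:=\psi_{\iota_0}\circ\dots\circ\psi_{\iota_{\ell-1}}$, and the empty word gives the identity.

\section{Non-Incident Pointed Lines via Algebraic Integers}

We identify $p=(x,y,\theta)\in\R^3$ with the point $(x,y)$ together with the line of slope $\theta$ through it. The point of $p'$ lies on the line of $p$ if and only if
\begin{equation*}
\Gamma(p,p'):=y'-y-\theta(x'-x)
\end{equation*}
vanishes. Two sets $E,E'\subseteq\R^3$ are \emph{non-incident} if $\Gamma(p,p')\ne0$ and $\Gamma(p',p)\neq0$ for all $p\in E$ and $p'\in E'$. Consider the group law and its automorphisms
\begin{equation*}
(x,y,\theta)\cdot(x',y',\theta'):=(x+x',\,y+y'+\theta x',\,\theta+\theta'),\qquad \delta_{a,c}(x,y,\theta):=(ax,acy,c\theta),
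\end{equation*}
and put $\delta_r:=\delta_{r,r}$. A direct computation gives
\begin{equation}\label{inv}
\Gamma(g\cdot\delta_{a,c}p,\;g\cdot\delta_{a,c}p')=ac\,\Gamma(p,p').
\end{equation}
The \emph{box} with center $g$ and radius $r$ is $\mathcal B(g;r):=g\cdot\delta_r([-1,1]^3)$.

Let $q\ge2$ be an integer, let $t:=1/q$, and let $g_\alpha=(X_\alpha,Y_\alpha,\Theta_\alpha)$, $\alpha\in\mathcal A$, be a finite family of \emph{digits}. A sequence $\mathbf a=(\alpha_0,\alpha_1,\dots)$ in $\mathcal A$ determines the infinite product $p(\mathbf a):=g_{\alpha_0}\cdot\delta_tg_{\alpha_1}\cdot\delta_{t^2}g_{\alpha_2}\cdots$, that is,
\begin{equation}\label{code}
p(\mathbf a)=\Big(\sum_kt^kX_{\alpha_k},\ \sum_kt^{2k}Y_{\alpha_k}+\sum_{k<l}t^{k+l}\Theta_{\alpha_k}X_{\alpha_l},\ \sum_kt^k\Theta_{\alpha_k}\Big).
\end{equation}

\begin{Proposition}\label{digits} For every $\ve>0$ there are arbitrarily large integers $q$ and families of at least $q^{3-\ve}$ digits such that $\Gamma(p(\mathbf a),p(\tilde{\mathbf a}))\ne0$ whenever $\mathbf a\ne\tilde{\mathbf a}$.
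\end{Proposition}
{\bf Proof.} Fix an integer $D\ge3$ with $(3D^2-2)/(D+1)^2>3-\ve$. In this proof, $C$ denotes constants that depend only on $D$. Let $\omega:=2^{1/D}$ and $\mathcal O:=\Z[\omega]\subseteq\R$. Every $\xi\in\mathcal O$ has a unique representation $\xi=\sum_{i=0}^{D-1}\xi_i\omega^i$ with $\xi_i\in\Z$. Define
\begin{equation*}
\hgt(\xi):=\max_i|\xi_i|,\qquad \xi^*:=\sum_i\xi_i\omega^{D-1-i},\qquad\lambda(\xi):=\xi_{D-1}.
\end{equation*}
We call $\hgt(\xi)$ the \emph{height} of $\xi$. One has $\hgt(\xi\eta)\le C\hgt(\xi)\hgt(\eta)$ and $\lambda(\xi^*\eta)=\sum_i\xi_i\eta_i$. All $D$ conjugates of $\xi$ have modulus at most $2D\hgt(\xi)$, and their product is a nonzero integer if $\xi\ne0$. Hence
\begin{equation}\label{liou}
C^{-1}\hgt(\xi)^{1-D}\le|\xi|\le C\hgt(\xi)\ \mbox{ for all }\xi\in\mathcal O\setminus\{0\}.
\end{equation}

Let $\kappa\in(0,1)$ be small in terms of $D$, let $H$ be a large integer, and put $q:=H^{(D+1)^2}$. Define
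\begin{align*}
U&:=\{u=(u_0,\dots,u_{D-1})\in\mathcal O^D\;|\;\hgt(u_i)\le\kappa H\mbox{ for all }i\},\\
V&:=\{v\in\mathcal O\;|\;\hgt(v)\le H^{D+1},\ \lambda(v)=0\}.
\end{align*}
With $u\in U$ we associate the polynomials
\begin{equation*}
P_u(z):=\sum_iu_iz^i,\qquad P_u^*(z):=\sum_iu_i^*z^{D-1-i}.
\end{equation*}
Regard $u$ as a vector in $\Z^{D^2}$ and write $[z^j]$ for the coefficient of $z^j$. Then
\begin{equation}\label{pos}
\lambda\big([z^{D-1}]P_u^*P_{\tilde u}\big)=\la u,\tilde u\ra.
\end{equation}
The digits are indexed by $\mathcal A:=U\times V\times V$ and are given by
\begin{equation*}
g_{(u,v,v')}:=\big(P_u(Ht),\ (P_u^*P_u)(Ht)+v+tv',\ 2P_u^*(Ht)\big).
\end{equation*}
Their number is at least $\kappa^{D^2}H^{3D^2-2}$, which exceeds $q^{3-\ve}$ for large $H$.

Take two distinct sequences, with letters $(u^k,v_{2k},v_{2k+1})$ and $(\tilde u^k,\tilde v_{2k},\tilde v_{2k+1})$. Write $P_k:=P_{u^k}$ and $\tilde P_k:=P_{\tilde u^k}$. By (\ref{code}),
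\begin{equation*}
\Gamma(p(\mathbf a),p(\tilde{\mathbf a}))=\sum_j(\tilde v_j-v_j)t^j+\sum_{k\le l}t^{k+l}B_{kl}(Ht),
\end{equation*}
where
\begin{align*}
B_{kk}&:=\tilde P_k^*\tilde P_k+P_k^*P_k-2P_k^*\tilde P_k,\\
B_{kl}&:=2(\tilde P_k^*-P_k^*)\tilde P_l-2P_l^*(\tilde P_k-P_k)\quad\mbox{for }k<l.
\end{align*}
These polynomials have degree at most $2D-2$ and coefficients of height at most $C\kappa^2H^2$. Moreover, $B_{kl}=0$ whenever $u^k=\tilde u^k$. Rearranging the absolutely convergent series, we obtain $\Gamma(p(\mathbf a),p(\tilde{\mathbf a}))=\sum_jc_jt^j$ with
\begin{equation}\label{cj}
c_j:=\tilde v_j-v_j+\sum_{k\le l,\ 0\le j-k-l\le2D-2}H^{j-k-l}\,[z^{j-k-l}]B_{kl}\in\mathcal O.
\end{equation}

Let us show that there is an index $j_*$ such that
\begin{equation}\label{claim}
c_{j_*}\ne0,\qquad \hgt(c_j)\le CH^{D+1}\ \mbox{ for }j\le j_*,\qquad\hgt(c_j)\le C(j-j_*)H^{2D}\ \mbox{ for }j>j_*.
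\end{equation}
If $u^k=\tilde u^k$ for all $k$, take any $j_*$ with $v_{j_*}\ne\tilde v_{j_*}$. Otherwise, let $\tau$ be the first index with $u^\tau\ne\tilde u^\tau$ and put $j_*:=2\tau+D-1$. Only pairs with $\tau\le k\le l$ contribute to (\ref{cj}). For $j\le j_*$ there are at most $D^2$ such pairs, and they satisfy $j-k-l\le D-1$. For $j>j_*$ there are at most $C(j-j_*)$ of them. This proves both height estimates.

Put $e:=\|\tilde u^\tau-u^\tau\|\ge1$ and consider $\lambda(c_{j_*})$. The term $\tilde v_{j_*}-v_{j_*}$ contributes nothing. By (\ref{pos}), the pair $(\tau,\tau)$ contributes $H^{D-1}e^2$. The pair $(\tau,\tau+1)$ carries the factor $H^{D-2}$, and the coefficients of $B_{\tau,\tau+1}$ have height at most $C\kappa He$. Every other pair carries a factor of at most $H^{D-3}$. Therefore,
\begin{equation*}
\lambda(c_{j_*})\ge H^{D-1}(e^2-C\kappa e-C\kappa^2)>0
\end{equation*}
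for small $\kappa$, and (\ref{claim}) follows.

Let $j_0\le j_*$ be the first index with $c_{j_0}\ne0$. By (\ref{liou}) and (\ref{claim}),
\begin{equation*}
|c_{j_0}|\ge C^{-1}H^{1-D^2},\qquad\sum_{i\ge1}|c_{j_0+i}|t^i\le CH^{2D}t=CH^{-1-D^2}.
\end{equation*}
Thus $\sum_jc_jt^j\ne0$ when $H$ is large. $\h$ \vspace*{0.05in}

The next proposition shows that the abscissas and slopes can be prescribed, provided that they are not too concentrated.

\begin{Proposition}\label{lift} For every $\ve\in(0,1)$ there exist $M\ge1$ and $r_0>0$ with the following property. Let $0<r<r_0$, and let $(x_\iota,\theta_\iota)$ be a finite family in $[-1,1]^2$, with repetitions allowed, that has at most $r^{-1+\ve}$ members in any axis-parallel square of side $r$. Then there are $y_\iota\in[-M,M]$ such that the boxes $\mathcal B((x_\iota,y_\iota,\theta_\iota);r)$ are pairwise non-incident.
\end{Proposition}
{\bf Proof.} Apply Proposition \ref{digits} with $\ve/3$ and a large $q$. After discarding some digits, we can assume that there are $Nq^2$ of them, where $N\ge q^{1-\ve/2}$ is an integer. By compactness, $|\Gamma(p(\mathbf a),p(\tilde{\mathbf a}))|$ is bounded away from zero on the pairs with $\alpha_0\ne\tilde\alpha_0$. Hence there is $\gamma>0$ such that
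\begin{equation}\label{gap}
\mathcal B(p(\mathbf a);\gamma)\mbox{ and }\mathcal B(p(\tilde{\mathbf a});\gamma)\mbox{ are non-incident whenever }\alpha_0\ne\tilde\alpha_0,
\end{equation}
even after the coordinates of the digits are changed by at most $\gamma$. Put $h:=\gamma/(3q)$. Move the pairs $(X_\alpha,\Theta_\alpha)$, by at most $qh$ in each coordinate, to points of $h\Z^2$ so that every class modulo $qh\Z^2$ occurs for exactly $N$ letters. From now on we use the modified digits, and constants do not depend on $r$.

Let $\ell$ be the largest integer with $\rho:=\gamma q^{-\ell}\ge3r$. Extend each word $w=(\alpha_0,\dots,\alpha_{\ell-1})$ by repeating one fixed letter, and let $p_w$ be the resulting point (\ref{code}). The boxes $\mathcal B(p_w;\rho)$ are pairwise non-incident: remove the common prefix of two words by (\ref{inv}) and apply (\ref{gap}).

The first and third coordinates of $p_w$ form the vector
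\begin{equation*}
o+\zeta(w),\qquad\zeta(w):=\sum_{k<\ell}q^{-k}(X_{\alpha_k},\Theta_{\alpha_k})\in hq^{1-\ell}\Z^2=(\rho/3)\Z^2,
\end{equation*}
where $o$ is bounded and does not depend on $w$. Choosing the letters from the last to the first, we see that each class of $(\rho/3)\Z^2$ modulo $qh\Z^2$ contains $\zeta(w)$ for exactly $N^\ell$ words.

Round $(x_\iota,\theta_\iota)-o$ to a nearest point $\zeta_\iota$ of $(\rho/3)\Z^2$. Since $\rho<3qr$, each class contains $\zeta_\iota$ for at most $Cr^{-1+\ve}$ indices, whereas $N^\ell\ge C^{-1}r^{-1+\ve/2}$. For small $r$ we can therefore choose distinct words $w(\iota)$ such that
$$k_\iota:=\zeta_\iota-\zeta(w(\iota))\in qh\Z^2.$$

The vectors $k_\iota$ belong to a finite set independent of $r$, and all the boxes $\mathcal B(p_w;\rho)$ lie in a fixed bounded set $E$. For each $k=(k',k'')$ in this finite set, choose $\bar g_k=(k',\bar y_k,k'')$ with the numbers $\bar y_k$ so far apart that the sets $\bar g_k\cdot E$ are pairwise non-incident. Then the boxes $\mathcal B(\bar g_{k_\iota}\cdot p_{w(\iota)};\rho)$ are pairwise non-incident.

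Finally, there is $b_\iota=(\xi,0,\vartheta)$ with $|\xi|,|\vartheta|\le\rho/3$ such that $\bar g_{k_\iota}\cdot p_{w(\iota)}\cdot b_\iota$ has the form $(x_\iota,y_\iota,\theta_\iota)$. The numbers $y_\iota$ are bounded independently of $r$. Since $r\le\rho/3$, one has $\mathcal B(b_\iota;r)\subseteq\mathcal B(0;\rho)$, and the conclusion follows. $\h$

\section{Visible Parts of Self-Affine Targets}

Let us fix the parameters of the construction. Take $1<s<2$ and $0<\ve<\min\{1/2,\,2-s\}$, and let $M$ be given by Proposition \ref{lift}. Put $M':=M+20$ and
\begin{equation*}
\Pi:=[-2,2]\times[-M',M'],\qquad\widehat\Pi:=\Pi\times[-2,2],\qquad\Sigma:=[-2,2]\times[M+10,M'].
\end{equation*}
For a large integer $J$ define
\begin{equation*}
m:=\lfloor J^{1-2\ve}\rfloor,\quad R:=(Jm)^{1/(s-1)},\quad A:=\lceil2R/J\rceil,\quad a:=1/A,\quad c:=A/R.
\end{equation*}
Since $\ve<2-s$, one has $R\ge J^2$. Consequently, $2/J\le c\le3/J$, $a\le c$, and $ac=1/R$. Let $\theta_j:=-1+(2j-1)/J$. Our maps are indexed by the triples $\iota=(i,j,k)$ of integers with $0\le i<A$, $1\le j\le J$, and $1\le k\le m$.

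An invertible affine map $\psi_\iota$ with linear part $L_\iota$ induces a map $\sigma_\iota$ on slopes, and hence a map $\widehat\psi_\iota(z,\theta):=(\psi_\iota(z),\sigma_\iota(\theta))$ on pointed lines. We also write $l_\tau(x,y):=x+\tau y$.

\begin{Proposition}\label{model} For every large $J$ there are numbers $b_\iota$ such that the system
\begin{equation}\label{f}
f_\iota(x,y):=\big(a(i+x),\ b_\iota+a\theta_jx+y/R\big),
\end{equation}
as well as every affine system $(\psi_\iota)$ sufficiently close to it, has the following properties:\\[1ex]
{\rm (i)} The sets $\widehat\psi_\iota(\widehat\Pi)$ are pairwise non-incident and lie in $(-\frac14,\frac54)\times(-M-1,M+1)\times(-2,2)$.\\
{\rm (ii)} For every $\vartheta\in[-1,1]$ there is $j=j(\vartheta)$ such that $\vartheta\in\sigma_{(i,j,k)}([-1,1])$ for all $i$ and $k$.\\
{\rm (iii)} $\|L_\iota\|<2a$ and $\|L_\iota^{-1}\|<2R$.\\
{\rm (iv)} If $|\tau|\le a/M'$, then $|l_\tau-ia|<4a$ on $\psi_\iota(\Pi)$, and $l_\tau\circ L_\iota=\beta l_{\tau'}$ with $\beta>a/2$ and $|\tau'|<a/M'$.
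\end{Proposition}
{\bf Proof.} Put $S:=2M'+11$ and $r:=(S+M')c$. Consider the points $(e/J,\theta_j)$ with integers $0\le e<J$ and $1\le j\le J$, each repeated $m$ times. A square of side $r$ contains at most $Cm$ of them, with $C$ independent of $J$, and $Cm\le r^{-1+\ve}$ for large $J$. Proposition \ref{lift} gives points $g_{ejk}=(e/J,y_{ejk},\theta_j)$ with $|y_{ejk}|\le M$ whose boxes of radius $r$ are pairwise non-incident.

Given $\iota=(i,j,k)$, write $ia=e/J+\xi$ with $0\le\xi<1/J$, and put $b_\iota:=y_{ejk}+(\theta_j+Sc)\xi$. The map (\ref{f}) sends the slope $\theta$ to $\theta_j+c\theta$, so
\begin{equation*}
\widehat f_\iota(x,y,\theta)=g_{ejk}\cdot(\xi+ax,\ Sc\xi+acy,\ c\theta).
\end{equation*}
On $\widehat\Pi$, the coordinates of the second factor are bounded by $3c$, $(S+M')c^2$, and $2c$. Hence $\widehat f_\iota(\widehat\Pi)\subseteq\mathcal B(g_{ejk};r)$. This gives the inclusion in (i) for large $J$, as well as non-incidence for indices with different $(e,j,k)$. Two distinct indices with the same $(e,j,k)$ have $|\xi-\xi'|\ge a$. By (\ref{inv}), points of the two images then satisfy
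\begin{equation*}
|\Gamma|\ge c\big((S-2)|\xi-\xi'|-(2M'+8)a\big)\ge ac.
\end{equation*}
Thus (i) holds.

The image of $[-1,1]$ under the slope map is $[\theta_j-c,\theta_j+c]$. Its interior contains $[\theta_j-1/J,\theta_j+1/J]$, which gives (ii). Properties (iii) and (iv) follow from
\begin{equation*}
L_\iota=\begin{pmatrix}a&0\\a\theta_j&ac\end{pmatrix},\qquad L_\iota^{-1}=R\begin{pmatrix}c&0\\-\theta_j&1\end{pmatrix},\qquad \beta=a(1+\tau\theta_j),\qquad\tau'=\frac{c\tau}{1+\tau\theta_j}.
\end{equation*}
For fixed $J$, all four properties come from strict inequalities on compact sets, so they persist under small perturbations. $\h$ \vspace*{0.05in}

For a system satisfying (i)--(iv), the sets $\psi_\iota(\Pi)$ are pairwise disjoint subsets of $\Pi$. Let $K$ be its attractor and define
\begin{equation*}
Z:=K\cup\bigcup_w\psi_w(\Sigma)\subseteq\Pi,\qquad v_J:=\frac{\log(A/9)}{\log(2A)}+\frac{\log m}{\log(2R)},
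\end{equation*}
where $w$ runs over all finite words, including the empty one. Observe that
\begin{equation}\label{lim}
\lim_{J\to\infty}v_J=1+(s-1)\frac{1-2\ve}{2-2\ve},
\end{equation}
and that this number tends to $(s+1)/2$ as $\ve\to0$. In the next proof, the overlap (ii) is used to realize every slope, as in the blenders of Bonatti and D\'iaz \cite{BD}.

\begin{Proposition}\label{slice} Suppose that $(\psi_\iota)$ satisfies {\rm (i)--(iv)}. For every $\theta\in[-1,1]$ there is a set $E_\theta\subseteq K$ with $\dimH E_\theta\ge v_J$ such that the line of slope $\theta$ through any $z\in E_\theta$ meets $Z$ only at $z$.
\end{Proposition}
{\bf Proof.} Put $\vartheta_0:=\theta$. Given $\vartheta_\ell\in[-1,1]$, choose $(i,k)$ uniformly at random and independently of the past, and set
\begin{equation*}
\iota_\ell:=(i,j(\vartheta_\ell),k),\qquad\vartheta_{\ell+1}:=\sigma_{\iota_\ell}^{-1}(\vartheta_\ell)\in[-1,1].
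\end{equation*}
Let $z_\ell\in K$ be the point coded by $(\iota_\ell,\iota_{\ell+1},\dots)$, and let $w_\ell:=(\iota_0,\dots,\iota_{\ell-1})$. Denote by $E_\theta$ the set of possible values of $z_0$, and by $\nu$ the law of $z_0$.

The preimage under $\psi_{w_\ell}$ of the line of $(z_0,\theta)$ is the line of $(z_\ell,\vartheta_\ell)\in\widehat\psi_{\iota_\ell}(\widehat\Pi)$. By (i), the latter line misses $\psi_\iota(\Pi)$ for $\iota\ne\iota_\ell$. It also misses $\Sigma$, since its ordinate is at most $M+5$ over $[-2,2]$. Every point of $Z\setminus\{z_0\}$ belongs, for some $\ell\ge0$, to
\begin{equation*}
\psi_{w_\ell}\Big(\Sigma\cup\bigcup_{\iota\ne\iota_\ell}\psi_\iota(\Pi)\Big).
\end{equation*}
Hence the line of $(z_0,\theta)$ meets $Z$ only at $z_0$.

Let us estimate $\nu(E)$ for a Borel set $E$ of diameter at most $\rho$, where $\rho>0$ is small. The event $z_0\in E$ requires that
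\begin{equation}\label{meet}
\psi_{\iota_\ell}(\Pi)\cap\psi_{w_\ell}^{-1}(E)\ne\emptyset
\end{equation}
for every $\ell$. We bound the probability of (\ref{meet}), conditional on $w_\ell$, in two ways.

Iterating (iv), we find $\tau$ with $|\tau|\le a/M'$ such that $l_\tau(\psi_{w_\ell}^{-1}(E))$ has diameter at most $\rho(2A)^\ell$. If $\rho(2A)^\ell\le a$, the first part of (iv) leaves at most nine values of $i$. The probability is then at most $9/A$.

Let $\eta>0$ be the least distance between two of the sets $\psi_\iota(\Pi)$. If $\rho(2R)^\ell<\eta$, then (iii) leaves at most one value of $\iota_\ell$. The probability is then at most $1/(Am)\le m^{-1}(9/A)$.

Multiplying these bounds, we obtain
\begin{equation*}
\nu(E)\le C\,(9/A)^{\log(1/\rho)/\log(2A)}\,m^{-\log(1/\rho)/\log(2R)}=C\rho^{v_J}
\end{equation*}
with $C$ independent of $E$ and $\rho$. The mass distribution principle gives $\dimH E_\theta\ge v_J$. $\h$ \vspace*{0.05in}

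Two more maps will take care of the steep directions. Put $W:=[-\frac14,\frac54]\times[-M-1,M+11]$ and
\begin{equation*}
f_+(x,y):=\kappa(2y,x)+(\tfrac32,\,M+15),\qquad f_-(x,y):=\kappa(2y,x)+(-1,\,M+15).
\end{equation*}
For small $\kappa>0$, these maps and all affine maps $\psi_\pm$ sufficiently close to them have the following property:\\[1ex]
{\rm (v)} The sets $\psi_\pm(\Pi)$ are disjoint and lie in $\Sigma$. For $0\le u\le1$, the direction $(\mp u,1)$ is the image under $\psi_\pm$ of a direction with slope in $[-1,1]$, and every line with direction $(\mp u,1)$ that meets $\psi_\pm(\Pi)$ misses $W\cup\psi_\mp(\Pi)$.\\[1ex]
Indeed, $f_\pm$ sends the direction $(1,\theta)$ to $(2\theta,1)$. The points $f_\pm(0)$ lie at the same height, above $W$ and on opposite sides of it, and the indicated lines through them do not approach $W$ horizontally as they descend.

\begin{Proposition}\label{all} Suppose that {\rm (i)--(v)} hold, and let $\O$ be a compact set with
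\begin{equation*}
K\cup\psi_+(K)\cup\psi_-(K)\subseteq\O\subseteq(Z\cap W)\cup\psi_+(Z)\cup\psi_-(Z).
\end{equation*}
Then $\dimH\Vis_d\,\O\ge v_J$ for every $d$.
\end{Proposition}
{\bf Proof.} Since $\psi_\pm(Z)\subseteq\Sigma\subseteq Z$, one has $K\subseteq\O\subseteq Z$. If $d$ has slope $\theta\in[-1,1]$, then $E_\theta\subseteq\Vis_d\,\O$ by Proposition \ref{slice}.

Otherwise, $d$ is parallel to $(\mp u,1)$ for some sign and some $u\in[0,1]$. Let $\theta\in[-1,1]$ be the slope that $\psi_\pm$ sends to this direction. The line parallel to $d$ through a point of $\psi_\pm(E_\theta)$ meets $\psi_\pm(Z)$ only at that point. By (v), it misses the rest of $\O$. Thus $\psi_\pm(E_\theta)\subseteq\Vis_d\,\O$. $\h$

\begin{Theorem}\label{main} Let $1<s\le2$ and $v<(s+1)/2$. There is a nonempty open set of strongly separated affine systems in $\R^2$ whose attractors $\O$ satisfy
\begin{equation*}
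\overline{\dim}_{\rm B}\,\O\le s\quad\mbox{and}\quad\dimH\Vis_d\,\O>v\ \mbox{ for every unit vector }d.
\end{equation*}
In particular, every $v<3/2$ is possible. No planar self-affine set has visible parts of dimension greater than $3/2$ in a set of directions of positive measure.
\end{Theorem}
{\bf Proof.} Choose $s_0\in(1,s)$ with $v<(s_0+1)/2$, and carry out the construction with $s_0$ in place of $s$. By (\ref{lim}), we can take $\ve$ small and $J$ large so that $v_J>v$ and $2R^{s_0-s}<1/2$. Consider any system $(\psi_\iota,\psi_+,\psi_-)$ sufficiently close to $(f_\iota,f_+,f_-)$, and let $\O$ be its attractor. By (i) and (v), the images of $\Pi$ are disjoint subsets of $\Pi$, so the system is strongly separated.

Clearly $K\subseteq\O$. Cutting the code of a point of $\O$ at its first letter $\pm$, if there is one, shows that $\O\subseteq Z$. Since $\psi_\iota(\O)\subseteq W$, Proposition \ref{all} applies and gives $\dimH\Vis_d\,\O>v$ for every $d$.

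By Falconer's singular value estimate \cite{F}, one has $\overline{\dim}_{\rm B}\,\O\le s$ provided that
\begin{equation*}
\sum_L\|L\|^{2-s}|\det L|^{s-1}<1,
\end{equation*}
where $L$ runs over the linear parts of the system. The maps $f_\iota$ contribute at most
$$AJm\,(2a)^{2-s}(a/R)^{s-1}\le2R^{s_0-s}<1/2,$$
and the maps $f_\pm$ contribute $O(\kappa^s)$. Hence the inequality holds for small $\kappa$ and persists under small perturbations. The last assertion follows from Theorem \ref{OR}. $\h$

\section{Ahlfors Regular Targets and Scalarization Functions}

Let us return to the unperturbed system (\ref{f}). It has the same number of pieces above each of the intervals $[ia,(i+1)a]$, and this makes its attractor regular.

\begin{Proposition}\label{ar} The attractor $K$ of {\rm (\ref{f})} is Ahlfors $s$-regular. If $Q_0:=[0,1]\times[M+10,M+11]$, then $K':=K\cup\bigcup_wf_w(Q_0)$ is Ahlfors $2$-regular. Both sets lie in $Z\cap W$.
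\end{Proposition}
{\bf Proof.} The last assertion follows from (i) and $Q_0\subseteq\Sigma\cap W$. Each $f_\iota$ maps $\Pi_0:=[0,1]\times[-M',M']$ into itself. For a word $w$ of length $\ell$, the linear part of $f_w$ is
\begin{equation}\label{lin}
(x,y)\mapsto(a^\ell x,\ a^\ell\vartheta x+R^{-\ell}y)\quad\mbox{with }|\vartheta|\le2.
\end{equation}
Let $\mu$ be the probability measure on $K$ that gives mass $(AJm)^{-\ell}$ to each such $f_w(K)$. Its projection to the $x$-axis is Lebesgue measure on $[0,1]$. Therefore its restriction to $f_w(K)$ projects to the constant density $(Jm)^{-\ell}=R^{-\ell(s-1)}$ on an interval of length $a^\ell\ge R^{-\ell}$.

The inverse of (\ref{lin}) has norm at most $3R^\ell$. Hence distinct sets $f_w(K)$ of level $\ell$ are at least $\eta R^{-\ell}/3$ apart, with $\eta$ as in the proof of Proposition \ref{slice}. It follows that
$$\mu(\B(z;\eta R^{-\ell}/4))\le\eta R^{-\ell s}\ \mbox{ for all }z\in K.$$

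Now let $z\in f_w(\Pi_0)$, and consider the points of $f_w(\Pi_0)$ whose abscissa is within $R^{-\ell}$ of that of $z$. By (\ref{lin}), they lie in $\B(z;CR^{-\ell})$. They form a set of $\mu$-measure at least $R^{-\ell s}$, which proves the regularity of $K$.

The same set meets $f_w(Q_0)$ in area at least $R^{-2\ell}$. Thus $K'\cap\B(z;r)$ has area at least $C^{-1}r^2$ for $z\in K$ and $r\le1$. Using the prefixes of $w$, we get the same bound for $z\in f_w(Q_0)$ and $R^{-\ell}\le r\le1$. For smaller $r$ it holds because $f_w(Q_0)$ is a parallelogram with sides at least $R^{-\ell}$ and angles bounded away from zero. Finally, $K'$ is compact, since the sets $f_w(Q_0)$ accumulate only on $K$. $\h$ \vspace*{0.05in}

To see that these examples cannot be improved, we include an upper estimate. As in \cite{O23,D}, it rests on the Sobolev regularity of projected measures.

\begin{Proposition}\label{upper} Let $n\ge2$ and let $\O\subseteq\R^n$ be Ahlfors $s$-regular, $n-1<s\le n$. Then $\dimH\Vis_d\,\O\le(s+n-1)/2$ for almost every $d$.
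\end{Proposition}
{\bf Proof.} We can assume that $\O\subseteq[0,1)^n$ and, by reflection, consider only directions with $d_1>0$. Let $\mu$ be the regular measure on $\O$, and fix $\ve>0$ with $\gamma:=s-\ve>n-1$. For a dyadic interval $I\subseteq[0,1)$, let $\mu_I$ be the restriction of $\mu$ to $\{x_1\in I\}$. Then
\begin{equation*}
\sum_I\iint\frac{d\mu_I(x)\,d\mu_I(x')}{\|x-x'\|^\gamma}\le\iint\frac{1+\log_2(1/|x_1-x_1'|)}{\|x-x'\|^\gamma}\,d\mu(x)\,d\mu(x')<\infty.
\end{equation*}
Indeed, $\|x-x'\|^{-\gamma}$ belongs to $L^p(\mu\times\mu)$ for some $p>1$. The logarithm has finite moments of all orders, because a slab of width $r$ has measure $O(r^{s-n+1})$. The Fourier formula for the energy \cite[Theorem 3.10]{M15} and polar coordinates now give
\begin{equation}\label{sob}
\sum_I\int_{d^\perp}|\widehat{\mu_I}(\xi)|^2\|\xi\|^{\gamma-n+1}\,d\xi<\infty
\end{equation}
for almost every $d$. Fix such a direction, and let $\pi$ be the orthogonal projection onto $d^\perp$.

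Choose a smooth compactly supported function $\chi\ge0$ on $d^\perp$ that is positive on $\B(0;n+1)\cap d^\perp$. Define
\begin{equation*}
\chi_k(y):=2^{k(n-1)}\chi(2^ky),\qquad u_{I,k}(y):=\int\chi_k(y-\pi x)\,d\mu_I(x).
\end{equation*}
For $k\ge1$, let $\mathcal Q_k$ consist of the $O(2^{k(n-1)})$ dyadic cubes of side $2^{-k}$ in $d^\perp$ that meet $\pi(\O)$. Put
\begin{equation*}
b(Q):=\Big(\sum_I\sup_Q|u_{I,k}-u_{I,k-1}|^2\Big)^{1/2}\quad\mbox{for }Q\in\mathcal Q_k.
\end{equation*}
The Sobolev embedding on each cube and Plancherel's theorem give
\begin{equation*}
\sum_{Q\in\mathcal Q_k}\sup_Q|u|^2\le C2^{k(n-1)}\int_{d^\perp}(1+2^{-k}\|\xi\|)^{2n}|\widehat u(\xi)|^2\,d\xi
\end{equation*}
for smooth compactly supported $u$. Moreover, $(1+\|\zeta\|)^{2n}|\widehat\chi(\zeta)-\widehat\chi(2\zeta)|^2\le C\|\zeta\|^{\gamma-n+1}$. Thus (\ref{sob}) yields $\sum_{Q\in\mathcal Q_k}b(Q)^2\le C2^{k(2n-2-\gamma)}$. By the Cauchy--Schwarz inequality,
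\begin{equation}\label{sum}
\sum_{Q\in\mathcal Q_k}b(Q)\le C2^{k(3n-3-\gamma)/2}.
\end{equation}

Fix $z\in\Vis_d\,\O$. Let $b_k:=b(Q)$, where $\pi z\in Q\in\mathcal Q_k$. We claim that
\begin{equation}\label{front}
m_k(z):=\int_{\{x_1\le z_1-2^{1-k}\}}\chi_k(\pi z-\pi x)\,d\mu(x)\le2^{2\ve k}b_k
\end{equation}
for infinitely many $k$.

Suppose first that the sequence $2^{\ve k}b_k$ is unbounded. For infinitely many $k$, its $k$th term exceeds $1$ and all earlier terms. For these $k$,
\begin{equation*}
m_k(z)\le u_{[0,1),k}(\pi z)\le C+\sum_{l\le k}b_l\le C2^{\ve k}b_k.
\end{equation*}

Otherwise $2^{\ve k/2}b_k\to0$, so infinitely many terms of this sequence are at least as large as all later terms. For these $k$ one has $\sum_{l>k}b_l\le Cb_k$. The interval $[0,z_1-2^{1-k}]$ is covered by at most $k$ dyadic intervals $I$ whose closures lie to the left of $z_1$. Since $z$ is visible, the compact set $\O\cap\{x_1\in\bar I\}$ misses the line $z+\R d$. Hence $u_{I,l}(\pi z)=0$ for large $l$, and so $u_{I,k}(\pi z)\le\sum_{l>k}b_l$. Thus $m_k(z)\le Ckb_k$. In both cases (\ref{front}) follows.

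For $Q\in\mathcal Q_k$, let $E_Q$ be the set of visible points that project into $Q$ and satisfy (\ref{front}) at this $k$. Take a maximal family of points of $E_Q$ whose first coordinates are at least $3\cdot2^{-k}$ apart. Let $N$ be their number, and let $z$ be the one with the largest first coordinate. The balls of radius $2^{-k}$ around the other points are disjoint, and each contributes at least $C^{-1}2^{k(n-1-s)}$ to $m_k(z)$. Therefore,
$$N\le1+C2^{k(s-n+1+2\ve)}b(Q).$$
Since $x\mapsto(\pi x,x_1)$ is an isomorphism, $E_Q$ is covered by $N$ balls of radius $C2^{-k}$. By (\ref{sum}), the union $\bigcup_{Q\in\mathcal Q_k}E_Q$ is covered by $C2^{k((s+n-1)/2+3\ve)}$ such balls. Every visible point lies in infinitely many of these unions, so $\dimH\Vis_d\,\O\le(s+n-1)/2+3\ve$. It remains to let $\ve\to0$ along a sequence. $\h$

\begin{Theorem}\label{reg} Let $n\ge2$, $n-1<s\le n$, and $v\in\R$. The following are equivalent:\\[1ex]
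{\rm (a)} $v<(s+n-1)/2$.\\
{\rm (b)} There is an Ahlfors $s$-regular set $\O\subseteq\R^n$ with $\dimH\Vis_d\,\O>v$ for almost every $d$.\\[1ex]
When $n=2$, the set in {\rm (b)} can be chosen so that the inequality holds for every $d$. If in addition $s<2$, it can be chosen as the union of three affine copies of a strongly separated self-affine set.
\end{Theorem}
{\bf Proof.} The implication (b)$\Rightarrow$(a) is Proposition \ref{upper}. Assume (a), and let $n=2$.

If $s<2$, choose $\ve$ and $J$ with $v_J>v$, and put $\O:=K\cup f_+(K)\cup f_-(K)$. If $s=2$, carry out the construction with a parameter $s_0<2$ so close to $2$ that we can have $v_J>v$, and put $\O:=K'\cup f_+(K')\cup f_-(K')$. In both cases, Propositions \ref{ar} and \ref{all} show that $\O$ is Ahlfors $s$-regular and that $\dimH\Vis_d\,\O>v$ for every $d$.

For $n\ge3$, take a planar example $\O_0$ with the parameters $s-n+2$ and $v-n+2$. The set $\O:=\O_0\times[0,1]^{n-2}$ is Ahlfors $s$-regular. If $d=(d',d'')$ with $0\ne d'\in\R^2$, then
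$$(\Vis_{d'/\|d'\|}\,\O_0)\times[0,1]^{n-2}\subseteq\Vis_d\,\O,$$
and the set on the left has dimension greater than $v$. $\h$ \vspace*{0.05in}

Let us finish with the consequence for the functions considered in \cite{NL}. We say that a function is \emph{countably $\gamma$-H\"older} if its domain is a countable union of sets on each of which it is H\"older continuous with exponent $\gamma$. For $\gamma=1$, this is a much weaker property than local Lipschitz continuity.

\begin{Corollary} Let $1/2<\gamma\le1$. There is a nonempty open set of strongly separated affine systems in $\R^2$ whose attractors $\O$ have the following property: for every unit vector $d$, neither $\ph_d(\cdot;\O)$ nor the minimal time function to $\O$ with dynamic $\{d\}$ is countably $\gamma$-H\"older. For every $s\in(3-2\gamma,2]$, there is also an Ahlfors $s$-regular target in $\R^2$ with this property.
\end{Corollary}
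{\bf Proof.} Apply Theorem \ref{main} with $s=2$, or Theorem \ref{reg} with the given $s$, taking $v:=2-\gamma$. Fix $d$ and a number $t_0<\min_{z\in\O}\la z,d\ra$. The two functions coincide on the line $\{\la x,d\ra=t_0\}$, and their graph over the part of this line where they are finite is isometric to $\Vis_d\,\O$.

The graph of a $\gamma$-H\"older function on a bounded subset of a line is covered by $O(r^{\gamma-2})$ squares of side $r$. If either function were countably $\gamma$-H\"older, we would therefore have $\dimH\Vis_d\,\O\le2-\gamma=v$, which is a contradiction. $\h$

\begin{thebibliography}{99}

\bibitem{BD} Bonatti, C., D\'iaz, L.J.: Persistent nonhyperbolic transitive diffeomorphisms. Ann. of Math. {\bf 143}, 357--396 (1996).

\bibitem{CPZ} Cohen, A., Pohoata, C., Zakharov, D.: Lower bounds for incidences. Invent. Math. (2025); arXiv:2409.07658.

\bibitem{D} D\k{a}browski, D.: Visible parts and slices of Ahlfors regular sets. Discrete Anal. (2024); arXiv:2305.16026.

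\bibitem{F} Falconer, K.J.: The Hausdorff dimension of self-affine fractals. Math. Proc. Cambridge Philos. Soc. {\bf 103}, 339--350 (1988).

\bibitem{FF} Falconer, K.J., Fraser, J.M.: The visible part of plane self-similar sets. Proc. Amer. Math. Soc. {\bf 141}, 269--278 (2013).

\bibitem{HJL} He, Y., Jian, C., Liang, Y.: Visibility problem in higher dimensions. arXiv:2609.35388 (2026).

\bibitem{HPVZ} Hunter, Z., Pohoata, C., Verstraete, J., Zhang, S.: Large point-line matchings and small Nikodym sets. arXiv:2601.19879 (2026).

\bibitem{JJMO} J\"arvenp\"a\"a, E., J\"arvenp\"a\"a, M., MacManus, P., O'Neil, T.C.: Visible parts and dimensions. Nonlinearity {\bf 16}, 803--818 (2003).

\bibitem{LT} Li, Z., Taylor, K.: Improved estimate for visible parts of planar Ahlfors-regular sets. arXiv:2611.36647 (2026).

\bibitem{LZ} Logunov, A., Zakharov, D.: A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509 (2025).

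\bibitem{M04} Mattila, P.: Hausdorff dimension, projections, and the Fourier transform. Publ. Mat. {\bf 48}, 3--48 (2004).

\bibitem{M15} Mattila, P.: Fourier Analysis and Hausdorff Dimension. Cambridge University Press, Cambridge (2015).

\bibitem{NL} Nam, N.M., Lafferriere, G.: Lipschitz properties of nonsmooth functions and set-valued mappings via generalized differentiation and applications. arXiv preprint (February 2013).

\bibitem{O23} Orponen, T.: On the dimension of visible parts. J. Eur. Math. Soc. {\bf 25}, 1969--1983 (2023).

\bibitem{O26} Orponen, T.: Planar sets with large visible parts. arXiv:2606.29839 (2026).

\bibitem{P} Pohoata, C.: The sharp exponent for the minimal distance problem. arXiv:2607.20422 (2026).

\bibitem{Ro} Rossi, E.: Visible part of dominated self-affine sets in the plane. Ann. Fenn. Math. {\bf 46} (2021); arXiv:2009.08654.

\end{thebibliography}
\end{document}
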